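# How Long the Population Based Incremental Learning Algorithm Follows Its Discrete Dynamical System

Claude

*Autonomous unpublished manuscript*

González, Lozano, and Larrañaga showed that the population based incremental learning algorithm (PBIL) follows a discrete dynamical system for any fixed number of steps when the learning rate $\alpha$ is small. We determine how far this result can be extended. The algorithm has no margins and selects the best of $\lambda$ strings of length $l$. Fix $\lambda\ge100$ and a Euclidean tolerance $\epsilon\in(0,1)$, and let $\alpha^2l\to0$. In the worst case over functions and initial vectors, PBIL follows the system for

$$(1+o(1))\min\left\{\frac{\ln(1/\alpha)}{(\lambda-1)\alpha},\ \frac{4\epsilon^2}{\alpha^2l}\right\}$$

steps. Explicit examples attain both terms. For every $\lambda\ge2$ the formula is asymptotically correct within a factor of three. For $\lambda=2,3$ and small $\epsilon$, a further example shows that it is not exact. The proof rests on an error estimate whose constants depend on neither the dimension nor the function.

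## 1. Introduction

Estimation of distribution algorithms search by repeatedly sampling a probability distribution and moving it toward the best samples. One of the earliest is PBIL [1], which keeps one probability for each bit.

A common way to study such an algorithm is to replace each random step by its expectation. González, Lozano, and Larrañaga [2] did this for PBIL. Their Theorem 1 states that, for a fixed number of steps and a small enough learning rate, the algorithm probably stays close to the resulting deterministic orbit. That theorem is what connects the dynamical system with the algorithm. It does not say how the number of steps may grow as the learning rate decreases, or how it depends on the dimension.

In this paper we answer both questions. Two examples limit any improvement of the theorem. In the first, a rare and favorable bit value is lost by the algorithm but takes over in the dynamical system. This takes about $\ln(1/\alpha)/((\lambda-1)\alpha)$ steps. In the second, the sampling errors of the $l$ bits add up to $\epsilon$. This takes about $4\epsilon^2/(\alpha^2l)$ steps.

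One might expect a worse example in which selection amplifies the accumulated noise of all the bits. We prove that, for fixed $\lambda\ge100$ and $\alpha^2l\to0$, no function and no initial vector are asymptotically worse than these two. In particular, the worst case with $1/\alpha$ bits is asymptotically the same as with one bit. The reason is that the difference between the two orbits is the plain sum of the sampling errors plus a remainder that is bounded independently of $l$.

Section 2 defines the algorithm and the quantity to be determined, and section 3 discusses earlier work. Section 4 bounds the rate at which the dynamical system separates orbits. The error estimate is proved in section 5. Section 6 gives the examples and the main result, Theorem 2. Section 7 concludes.

## 2. The algorithm and its tracking horizon

Throughout, $m$ and $r$ index components and $\|\cdot\|$ is the Euclidean norm. The integer $\lambda\ge2$ is fixed. The letter $C$ denotes constants that depend only on $\lambda$ and may change from line to line.

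Let $\Omega=\{0,1\}^l$, and let $f:\Omega\to\mathbb R$ be a function to minimize. For $p\in[0,1]^l$, let $P_p$ be the product distribution on $\Omega$ with mean $p$, and let $\mathsf E_p$ be its expectation. PBIL draws $\lambda$ independent individuals from $P_p$ and selects the best one, $Y$, breaking ties uniformly at random. This is the case $\mu=1$ analyzed in [2]. For $\alpha\in(0,1)$, the random step and its expectation are

$$\tau(p)=(1-\alpha)p+\alpha Y,\qquad \mathcal G(p)=p+\alpha B(p),\qquad B(p)=\mathsf E[Y\mid p]-p. \tag{1}$$

We write $p^{(t)}=\tau^t(p)$, and $Y^{(t)}$ for the individual selected from $p^{(t)}$. The sum of the sampling errors is the martingale

$$M_t=\alpha\sum_{j<t}\big(Y^{(j)}-\mathsf E[Y^{(j)}\mid p^{(j)}]\big). \tag{2}$$

**Definition 1.** Fix $\epsilon,\gamma\in(0,1)$. The *tracking horizon* $H(\alpha,l)$ is the supremum of the integers $k$ such that, for every $f$ and every $p\in[0,1]^l$,

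$$P\big(\|\tau^t(p)-\mathcal G^t(p)\|<\epsilon\ \text{ for all }0\le t\le k\big)\ge\gamma. \tag{3}$$

Our results use the quantities

$$T_c=\frac{\ln(1/\alpha)}{c\,\alpha},\qquad T_*=\frac{4\epsilon^2}{\alpha^2l},\qquad 
\rho=\begin{cases}\lambda-1,&\lambda\ge100,\\ \lambda-1+2\sqrt{\lambda-1},&2\le\lambda<100.\end{cases} \tag{4}$$

A component equal to 0 or 1 never changes under either operator and can be deleted. We therefore work in $(0,1)^l$, which both operators preserve.

## 3. Previous approaches to comparing the algorithm with a deterministic model

Höhfeld and Rudolph [3] computed the distribution of the selected individual. The analysis in [2] builds on their formula and on Vose's treatment of genetic algorithms [4]. In our notation, its Theorem 1 gives $H(\alpha,l)\to\infty$ for fixed $l$. Rastegar and Hariri [5, 6] used weak convergence to compare PBIL and the compact genetic algorithm with differential equations. This covers $O(1/\alpha)$ steps in fixed dimension. We do not use the claims about convergence to local optima made in [2, 5, 6].

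The standard quantitative method combines a martingale bound with Gronwall's inequality; see for instance [7]. If $L_B$ is a Lipschitz constant of $B$, it bounds the error after $k$ steps by a quantity of order $\alpha\sqrt{lk}\,e^{L_B\alpha k}$. Here the noise of all the bits is multiplied by the exponential factor. Even with $L_B$ of constant order, the bound covers only $O(1/\alpha)$ steps once $l\ge1/\alpha$.

The mechanisms behind our examples are known. Barbour, Chigansky, and Klebaner [8] described the breakdown of a deterministic approximation after logarithmic time for populations started near zero. Turner [9] described it near a saddle. Shapiro [10] showed that the learning rate of PBIL must scale with the dimension on particular problems. Doerr and Zheng [11] proved sharp bounds for the genetic drift of a neutral bit. They also used the fact that a bit value with probability of order $\alpha$ may never be sampled again. Our contribution is the matching bound over all functions and initial vectors, with the dimension allowed to grow.

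Ollivier, Arnold, Auger, and Hansen [12] interpreted PBIL as a natural gradient method for the Fisher metric, and we work in that metric. We also use Fourier expansions for product measures [13, chapter 8].

## 4. The expansion rate of the dynamical system

Put $v(x)=x(1-x)$ and $\|c\|_p^2=\sum_m v(p_m)c_m^2$. For $g:\Omega\to\mathbb R$, write $g[p]=\mathsf E_pg$. This is a multilinear polynomial in $p$.

Let $\chi_m=(y_m-p_m)/\sqrt{v(p_m)}$. The products $\chi^A=\prod_{m\in A}\chi_m$ form an orthonormal basis for $P_p$. The coefficients of $g$ in this basis satisfy

$$\hat g_p(A)=\partial_Ag[p]\prod_{m\in A}\sqrt{v(p_m)},\qquad 
\|\nabla g[p]\|_p^2\le\sum_{A\ne\emptyset}\hat g_p(A)^2=\operatorname{Var}_pg. \tag{5}$$

Let $\Omega_1,\dots,\Omega_L$ be the level sets of $f$, from worst to best. Let $g_i$ be the indicator of $\Omega_1\cup\dots\cup\Omega_i$, with $g_0=0$. Define $g_x$ for real $x\in[0,L]$ by linear interpolation, and put $F_x(p)=g_x[p]$. The selected individual lies in $\Omega_i$ with probability $F_i^\lambda-F_{i-1}^\lambda$. Its density with respect to $P_p$ is therefore

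$$W_p(y)=\int_{i-1}^i\lambda F_x(p)^{\lambda-1}\,dx\qquad(y\in\Omega_i). \tag{6}$$

Thus $0\le W_p\le\lambda$ and $\mathsf E_pW_p=1$. Jensen's inequality gives $\mathsf E_pW_p^2\le\lambda^2/(2\lambda-1)$.

Let $s(p)=\nabla W_p[p]$, where the function $W_p$ is held fixed during differentiation. Then

$$B_m(p)=v(p_m)s_m(p),\qquad \|s(p)\|_p^2\le\operatorname{Var}_pW_p\le\frac{\lambda-1}2,\qquad |s_m(p)|\le\lambda-1. \tag{7}$$

The last bound follows from $p_m^\lambda\le\mathsf EY_m\le1-(1-p_m)^\lambda$.

We need two changes of coordinates. The angles $\theta_m(p)=2\arcsin\sqrt{p_m}$ define the Fisher distance $d(p,q)=\|\theta(p)-\theta(q)\|$. The logits are $\ln(p_m/(1-p_m))$, and $p\oplus h$ denotes the vector obtained by adding $h$ to the logits of $p$.

A curve with logit velocity $c$ has angular velocity $(\sqrt{v(p_m)}\,c_m)_m$. A shift by $h$ changes each of $p_m$, $1-p_m$, and $v(p_m)$ by a factor of at most $e^{|h_m|}$. Hence

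$$d(p,p\oplus h)\le e^{\|h\|_\infty/2}\|h\|_p. \tag{8}$$

Let $\Phi_u$ be the flow of $\dot p=B(p)$. Its logit velocity is $s(p)$. The following inequality will control its expansion.

**Lemma 1.** Let $u$ be a unit vector, $S=\sum_m u_m\chi_m$, and $Q=\sum_m u_m^2\chi_m^2$. Then

$$\mathsf E_p[W_p(2S^2-Q)]\le\rho+1. \tag{9}$$

*Proof.* We omit the subscript $p$. The variable $S^2-Q$ has mean zero and second moment at most 2. By (7) and the Cauchy–Schwarz inequality,

$$\mathsf E[WQ]+2\mathsf E[W(S^2-Q)]\le\lambda+2\sqrt{\lambda-1}.$$

This settles the case $\lambda<100$.

Now let $\lambda\ge100$, and put $U=1-W/\lambda\in[0,1]$. Since $\mathsf E(2S^2-Q)=1$, we must show that $\mathsf E[U(2S^2-Q)]\ge0$. After complementing bits and changing signs in $u$, we may assume that every $p_m\le1/2$. Define

$$I=\{m:\mathsf E[W\mid y_m=1]\ge\lambda/2\},\qquad N=\sum_{m\in I}y_m,\qquad \bar N=\mathsf EN.$$

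We have $(\lambda/2-1)\bar N\le\operatorname{Cov}(W,N)\le\sqrt{\lambda\bar N/2}$, so $\bar N\le2.1/\lambda$.

Let $S_0$ and $Q_0$ be the parts of $S$ and $Q$ with $m\notin I$, and let $\sigma^2=\sum_{m\notin I}u_m^2$. Put

$$a_m=\frac{u_m}{\sqrt{v(p_m)}},\qquad X=\sum_Ia_my_m,\qquad b=\sum_Ia_mp_m,\qquad Z=S_0-b.$$

Then $S=X+Z$, and $Z$ is independent of $N$. Moreover,

$$2S^2\ge\tfrac32X^2+2Z^2-8Z^2\mathbf 1_{N\ge1},\qquad Q\le Q_0+\sum_Ia_m^2(y_m+p_m^2).$$

It suffices to prove that both of the following numbers are nonnegative:

$$J_1=\mathsf E[U(2Z^2-Q_0)]-8\bar N(\sigma^2+b^2),$$

$$J_2=\mathsf E\Big[U\Big(\tfrac32X^2-\sum_Ia_m^2y_m\Big)\Big]-\sum_Ia_m^2p_m^2.$$

*The term $J_1$.* Since $\mathsf E[W\mid y_m=0]\le2$, for $m\notin I$ we have

$$\mathsf E[W\chi_m^2]=(1-p_m)\mathsf E[W\mid y_m=1]+p_m\mathsf E[W\mid y_m=0]\le\lambda/2.$$

Thus $\mathsf E[UQ_0]\ge\sigma^2/2$. Write

$$2Z^2-Q_0=Q_0+2b^2+2(S_0^2-Q_0-2bS_0).$$

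The expression in parentheses has mean zero and second moment at most $2(\sigma^2+b^2)^2$. Also $\mathsf EU=1-1/\lambda$ and $\operatorname{Var}U\le1/(2\lambda)$. Therefore

$$J_1\ge(\sigma^2+b^2)\Big(\frac12-\frac2{\sqrt\lambda}-8\bar N\Big)\ge0.$$

*The term $J_2$.* Let $X_*=\max_I|a_m|y_m$, with $X_*=0$ if $I$ is empty, and let $Q'=\sum_Ia_m^2y_m-X_*^2$. Then $Q'=0$ unless $N\ge2$. The inequality $(x+x')^2\ge\frac56x^2-5x'^2$ and the Cauchy–Schwarz inequality give

$$\tfrac32X^2-\sum_Ia_m^2y_m\ge\tfrac14X_*^2-8.5(N-1)Q'.$$

Put $\bar N(x)=\sum_{m\in I,\,a_m^2>x}p_m$ and

$$\Theta=\int_0^\infty\bar N(x)^2dx=\sum_{m,r\in I}p_mp_r\min\{a_m^2,a_r^2\}.$$

We have $Q'\le\sum_{m<r}\min\{a_m^2,a_r^2\}y_my_r$, summed over pairs in $I$. For each such pair, $\mathsf E[(N-1)y_my_r]\le(1+\bar N)p_mp_r$. Hence

$$8.5\,\mathsf E[(N-1)Q']+\sum_Ia_m^2p_m^2\le4.34\,\Theta.$$

The event $\{X_*^2>x\}$ has a probability $w$ between $0.98\bar N(x)$ and $\bar N(x)$. The selected individual can belong to this event only if one of the $\lambda$ samples does. Consequently

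$$\mathsf E[U;X_*^2>x]\ge w-\frac{1-(1-w)^\lambda}\lambda=\int_0^w\big(1-(1-t)^{\lambda-1}\big)dt\ge0.2(\lambda-1)w^2\ge19\bar N(x)^2.$$

Here we used $1-e^{-t}\ge0.4t$ on $[0,2.1]$. Integration over $x$ gives $\mathsf E[UX_*^2]\ge19\Theta$. Thus $J_2\ge(4.75-4.34)\Theta\ge0$. ■

**Lemma 2.** If $z(u)$ is a continuous, piecewise smooth curve with logit velocity $c(u)$, then

$$d(z(T),\Phi_T(p))\le e^{\rho T/2}d(z(0),p)+\int_0^Te^{\rho(T-u)/2}\|s(z(u))-c(u)\|_{z(u)}\,du. \tag{10}$$

*Proof.* In angular coordinates the vector field is $V_m=\sqrt{v(p_m)}\,s_m(p)$. Fix a unit vector $e$. Form $S$ and $Q$ from $e$ as in Lemma 1, and let $\dot F_x$ be the derivative of $F_x$ in the angular direction $e$. We differentiate in turn the factor $\sqrt{v(p_m)}$, the argument of the polynomial $\partial_mW_p[\cdot]$, and the density (6). This gives

$$e^{\mathsf T}(DV)e=\frac12\sum_me_m^2(1-2p_m)s_m+\mathsf E_p[W_p(S^2-Q)]+\lambda(\lambda-1)\int_0^LF_x^{\lambda-2}\dot F_x\,d\dot F_x.$$

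Since $\dot F_0=\dot F_L=0$, the integral equals $-\frac12\int\dot F_x^2\,d(F_x^{\lambda-2})\le0$. Also $\mathsf E_p[W_p\chi_m^2]=1+(1-2p_m)s_m$. By Lemma 1,

$$e^{\mathsf T}(DV)e\le\tfrac12\big(\mathsf E_p[W_p(2S^2-Q)]-1\big)\le\rho/2.$$

The angular domain is convex, so $\langle V(\theta)-V(\theta'),\theta-\theta'\rangle\le\frac\rho2\|\theta-\theta'\|^2$. The angular velocity of $z$ differs from $V$ by a vector of norm $\|s(z)-c\|_z$. Differentiating the distance and applying Gronwall's inequality proves (10). ■

## 5. Comparing $\tau^t(p)$ and $\mathcal G^t(p)$ in any dimension

One random step can have Fisher length of order $\alpha\sqrt l$, so Lemma 2 alone does not remove the dimension. We first introduce a weaker measure of distance, which records only the changes to which selection responds.

**Definition 2.** Let $q\in(0,1)^l$, $g:\Omega\to[0,1]$, and $c=\nabla g[q]$. Put

$$\Lambda_{g,q}(z)^2=(g[z]-g[q])^2+\|\nabla g[z]-c\|_z^2+\sum_mc_m^2(z_m-q_m)^2. \tag{11}$$

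A *gauge at $q$* is a function $\Lambda=(\int\Lambda_{g,q}^2\,d\nu(g))^{1/2}$, where $\nu$ is a probability measure on such functions $g$.

**Lemma 3.** Every gauge at $q$ vanishes at $q$ and is 3-Lipschitz for $d$. For every $q$ there is a gauge $R_q$ at $q$ such that, for all $z$,

$$\|s(z)-s(q)\|_z+\|B(z)-B(q)\|\le CR_q(z). \tag{12}$$

*Proof.* View the three terms of (11) as squared norms of maps of $\theta(z)$. By (5) and $|c_m|\le1$, the first and third maps have derivatives of norm at most $1/2$. The derivative of the second has diagonal entries $(1-2z_m)(\partial_mg[z]-c_m)/2$, which are bounded by 1. Its off-diagonal entries are $\hat g_z(\{m,r\})$, whose squares sum to at most $1/2$. So $\Lambda_{g,q}$ is 3-Lipschitz. Minkowski's inequality extends this to all gauges.

For (12), write

$$s(z)-s(q)=\big(\nabla W_q[z]-\nabla W_q[q]\big)+\nabla(W_z-W_q)[z].$$

In the norm $\|\cdot\|_z$, the first term is at most $\lambda\Lambda_{W_q/\lambda,q}(z)$. Put $\Delta_x=F_x(z)-F_x(q)$. By (5), (6), and Jensen's inequality, the squared norm of the second term is at most

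$$\mathsf E_z(W_z-W_q)^2\le C\int_0^L\Delta_x^2\,dF_x(z)=C\int_0^L\Delta_x^2\,dF_x(q).$$

The equality holds because $\int_0^L\Delta_x^2\,d\Delta_x=0$. We can therefore take

$$R_q^2=\tfrac12\Lambda_{W_q/\lambda,q}^2+\tfrac12\int_0^L\Lambda_{g_x,q}^2\,dF_x(q).$$

The bound on $B$ follows from

$$|B_m(z)-B_m(q)|\le v(z_m)|s_m(z)-s_m(q)|+|z_m-q_m||s_m(q)|.\qquad■$$

The next lemma shows that centered sampling noise has little effect on a gauge, although the bits of $Y$ are dependent.

**Lemma 4.** Let $Y$ be the individual selected from $p$, and let $\xi_m=\beta_m(Y_m-\mathsf EY_m)$. Suppose that $z$ and all values of $z+\xi$ lie in $(0,1)^l$. Suppose also that, for some $\delta\le1/8$ and all $m$,

$$\beta_m^2v(p_m)\le\delta v(z_m),\qquad|\beta_m|v(p_m)\le v(z_m). \tag{13}$$

Then every gauge satisfies $\mathsf E\Lambda(z+\xi)^2\le(1+C\delta)\Lambda(z)^2+C\delta$.

*Proof.* It suffices to treat $\Lambda=\Lambda_{g,q}$. Write $v_m=v(z_m)$, $\hat g=\hat g_z$, and $\zeta_m=\xi_m/\sqrt{v_m}$. With $\chi_m$ defined at $p$, we have $\zeta_m=b_m(\chi_m(Y)-w_m)$. Here $b_m^2\le\delta$ and $\sum_mw_m^2=\|s(p)\|_p^2\le\lambda$.

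In this proof, $\mathsf E_p$ means that $Y$ is replaced by a sample from $P_p$. For any coefficients $a_A$, orthonormality and the Cauchy–Schwarz inequality give

$$\mathsf E_p\Big(\sum_Aa_A\zeta^A\Big)^2=\sum_{A'}\Big(\sum_{A\supseteq A'}a_Ab^A(-w)^{A\setminus A'}\Big)^2\le e^\lambda\sum_A(2\delta)^{|A|}a_A^2. \tag{14}$$

We used $\prod_m(1+w_m^2)\le e^\lambda$. Since $W_p\le\lambda$, the same bound holds for $\mathsf E$ with an extra factor $\lambda$. Note also that $\mathsf E\zeta_m=0$. We consider the three terms of (11) in turn.

*First term.* We have $g[z+\xi]-g[z]=\sum_{A\ne\emptyset}\hat g(A)\zeta^A$. By (14), its second moment is at most $C\delta$. Only sets with $|A|\ge2$ contribute to its mean, so the mean is also at most $C\delta$ in absolute value. Since $|g[z]-g[q]|\le1$, the first term increases by at most $C\delta$ in expectation.

*Second term.* Put $e_m=\partial_mg[z]-c_m\in[-2,2]$ and $\Delta_m=\partial_mg[z+\xi]-\partial_mg[z]$. Then

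$$\sqrt{v_m}\,\Delta_m=\sum_{A\ni m,\ |A|\ge2}\hat g(A)\zeta^{A\setminus\{m\}}.$$

By concavity, $0\le v(z_m+\xi_m)\le\tilde v_m:=v_m+(1-2z_m)\xi_m$. The expected increase of the second term is therefore at most

$$2\sum_mv_me_m\mathsf E\Delta_m+2\,\mathsf E\sum_m(1-2z_m)e_m\xi_m\Delta_m+\sum_m\mathsf E[\tilde v_m\Delta_m^2]. \tag{15}$$

By (14),

$$\sum_mv_m(\mathsf E\Delta_m)^2\le C\sum_{|A|\ge3}|A|(2\delta)^{|A|-1}\hat g(A)^2\le C\delta^2.$$

So the first part of (15) is at most $C\delta\Lambda(z)$.

The sum in the second part has the form $\sum_{|A|\ge2}a_A\zeta^A$ with $|a_A|\le2|A||\hat g(A)|$. By (14), its expectation is at most $C\delta$.

In the third part, $\tilde v_m$ and $\Delta_m$ are independent under $P_p$. Also $\mathsf E_p\tilde v_m\le Cv_m$, by (7) and the second condition in (13). This part is thus at most

$$C\sum_mv_m\mathsf E_p\Delta_m^2\le C\sum_{|A|\ge2}|A|(2\delta)^{|A|-1}\hat g(A)^2\le C\delta.$$

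*Third term.* Its expected increase is $\sum_mc_m^2\mathsf E\xi_m^2\le\lambda\delta\|c\|_z^2\le\lambda\delta(\Lambda(z)+1/2)^2$.

Adding the estimates and using $2\Lambda\le1+\Lambda^2$ completes the proof. ■

We now study a block of $n\le\lceil1/\alpha\rceil$ steps starting at $p$. To separate noise from selection, we undo the accumulated selection in logit coordinates:

$$a^{(j)}=\alpha\sum_{i<j}s(p^{(i)}),\qquad \tilde p^{(j)}=p^{(j)}\oplus(-a^{(j)}). \tag{16}$$

Within the block, $\|a^{(j)}\|_\infty\le2\lambda$.

**Lemma 5.** There is $c_0>0$, depending only on $\lambda$, with the following property. Let $h$ be deterministic, and put $q=p\oplus h$ and $K=e^{\|h\|_\infty}$. If $\alpha K\le c_0$ and $n\le\lceil1/\alpha\rceil$, then every gauge at $q$ satisfies

$$\mathsf E\Lambda(\tilde p^{(n)}\oplus h)^2\le C\alpha K\,(1+d(p,q)^2). \tag{17}$$

*Proof.* Put $z^{(j)}=\tilde p^{(j)}\oplus h$, $D=d(p,q)$, and $D_j=d(p^{(j)},z^{(j)})$. We proceed in three steps.

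*Step 1: a bound on $D_j$.* Let $i\le j\le n$, and let $\mathcal F_i$ denote the history up to $p^{(i)}$. By (7),

$$\mathsf E[p_m^{(j)}\mid\mathcal F_i]\le(1+\alpha\lambda)^{j-i}p_m^{(i)}\le Cp_m^{(i)},$$

and likewise for $1-p_m$. For any $b$, the function $(x,x')\mapsto(1/x+e^b/x')^{-1}$ is concave, increasing, and homogeneous of degree one. Set $\psi_b(x)=(1/x+e^b/(1-x))^{-1}$. Jensen's inequality gives

$$\mathsf E[\psi_b(p_m^{(j)})\mid\mathcal F_i]\le C\psi_b(p_m^{(i)}). \tag{18}$$

Since $\psi_0=v$, every $\mathcal F_i$-measurable vector $c$ satisfies

$$\mathsf E\big[\|c\|_{p^{(j)}}^2\mid\mathcal F_i\big]\le C\|c\|_{p^{(i)}}^2. \tag{19}$$

By (7), (8), (19), and Minkowski's inequality, $\mathsf E\,d(p^{(j)},\tilde p^{(j)})^2\le C$.

In one dimension, direct calculation gives

$$\sin^2\big(\tfrac12d(x,x\oplus b)\big)=(e^{b/2}-1)^2\psi_b(x). \tag{20}$$

The left side lies between $d^2/\pi^2$ and $d^2/4$. Also $\psi_b(\tilde p_m^{(j)})\le C\psi_b(p_m^{(j)})$, because $a^{(j)}$ has bounded components. Summing (18) and (20) over the components gives $\mathsf E\,d(\tilde p^{(j)},z^{(j)})^2\le CD^2$. Hence

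$$\mathsf ED_j^2\le C(1+D^2). \tag{21}$$

*Step 2: one iteration.* Condition on $\mathcal F_j$, and write

$$x=p^{(j)},\quad x'=p^{(j+1)},\quad z=z^{(j)},\quad z'=z^{(j+1)},\quad s=s(x).$$

Put $x^\circ=x\oplus\alpha s$ and $b=h-a^{(j+1)}$. Both are determined by $\mathcal F_j$. We have $z=x^\circ\oplus b$, $z'=x'\oplus b$, and $e^{\|b\|_\infty}\le CK$.

Consider one component and omit its index. With $\Gamma=1-x^\circ+x^\circ e^b$ and $\kappa=(e^b-1)/\Gamma$, we have the identity

$$z'-z=\frac{v(z)}{v(x^\circ)}\cdot\frac{x'-x^\circ}{1+\kappa(x'-x^\circ)}. \tag{22}$$

Here $|\kappa|\le e^{|b|}\le CK$ and $|x'-x^\circ|\le C\alpha$. For small $c_0$, the last denominator is at least $1/2$. Taylor's formula gives $x^\circ=x+\alpha v(x)s+O(\alpha^2v(x)|s|)$, so

$$|\mathsf E(x'-x^\circ)|\le C\alpha^2v(x)|s|,\qquad\mathsf E(x'-x^\circ)^2\le C\alpha^2v(x).$$

Let $\bar z=\mathsf Ez'$. Since the selected bit is binary, $z'=\bar z+\beta(Y-\mathsf EY)$ for some $\beta$. By (22),

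$$|\bar z-z|\le C\alpha^2v(z)(|s|+|\kappa|),\qquad|\beta|\le C\alpha\,\frac{v(z)}{v(x)}. \tag{23}$$

For small $c_0$ we have $|\bar z-z|\le v(z)/2$. Hence $v$ stays within a factor of two of $v(z)$ between $z$ and $\bar z$. Since $v(z)\le CKv(x)$, Lemma 4 applies to the move from $\bar z$ to $z'$, with $\delta=C\alpha^2K$.

It remains to bound the move from $z$ to $\bar z$. By (20) and $\Gamma\ge\min\{1,e^b\}$,

$$v(z)\kappa^2=\frac{e^b(e^{b/2}+1)^2}{\Gamma^3}\sin^2\big(\tfrac12d(x^\circ,z)\big)\le e^{2|b|}d(x^\circ,z)^2.$$

We now return to vectors. We have $d(x^\circ,z)\le D_j+C\alpha$ and $\|s\|_z^2\le CK$. The first bound in (23) then yields

$$d(z,\bar z)^2\le C\alpha^4K^2(1+D_j^2). \tag{24}$$

*Step 3: summation.* By Lemma 3,

$$\Lambda(\bar z)^2\le(1+\alpha)\Lambda(z)^2+9(1+1/\alpha)\,d(z,\bar z)^2.$$

Combining this with Lemma 4, (21), (24), and $\alpha K\le c_0$, we obtain

$$\mathsf E\Lambda(z^{(j+1)})^2\le(1+C\alpha)\,\mathsf E\Lambda(z^{(j)})^2+C\alpha^2K(1+D^2).$$

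Since $z^{(0)}=q$ and $\alpha n\le2$, inequality (17) follows. ■

In the rest of this section, $\Psi$ denotes either $B$ or a map $g[\cdot]$ with $g:\Omega\to[0,1]$. In both cases $\|\Psi\|\le C$. By Definition 2 and Lemma 3, for every $q$ there is a gauge $\Lambda$ at $q$ with

$$\|\Psi(z)-\Psi(q)\|\le C\Lambda(z)\le Cd(z,q). \tag{25}$$

**Lemma 6.** For $n\le\lceil1/\alpha\rceil$ and $T\ge0$,

$$\mathsf E\big\|\Psi(\Phi_T(p^{(n)}))-\Psi(\Phi_{T+\alpha n}(p))\big\|\le C(1+T)^2\sqrt\alpha\,e^{\rho T/2}. \tag{26}$$

*Proof.* Since $\Psi$ is bounded, we may assume that $\alpha e^{\rho(T+2)}\le c_0$. Let $q_u=\Phi_u(p)$ and $h_u=\int_0^us(q_w)\,dw$. Then $q_u=p\oplus h_u$. By (7), $\|h_u\|_\infty\le\rho u$ and $d(p,q_u)\le Cu$. For $j\le n$, $u\le T+2$, and every gauge at $q_u$, Lemma 5 gives

$$\mathsf E\Lambda(\tilde p^{(j)}\oplus h_u)\le C(1+u)\sqrt\alpha\,e^{\rho u/2}. \tag{27}$$

First let $u\le\alpha n$. Put $j(u)=\lfloor u/\alpha\rfloor$ and $\phi(u)=\mathsf E\,d(p^{(j(u))},\tilde p^{(j(u))}\oplus h_u)$. The logits of these two points differ by

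$$\int_0^{\alpha j(u)}\big(s(q_w)-s(p^{(j(w))})\big)dw+\int_{\alpha j(u)}^us(q_w)\,dw.$$

The components of this vector are bounded by $4\lambda$. Also $\|s(q_w)\|_p\le C$ for $w\le2$. Applying (8), (19), and (12), and then (27) with the Lipschitz property of gauges, we get

$$\phi(u)\le C\alpha+C\int_0^u\mathsf ER_{q_w}(p^{(j(w))})\,dw\le C\sqrt\alpha+C\int_0^u\phi(w)\,dw.$$

Gronwall's inequality gives $\phi(\alpha n)\le C\sqrt\alpha$.

Next consider the curve $z(u)=\tilde p^{(n)}\oplus h_{\alpha n+u}$, whose logit velocity is $s(q_{\alpha n+u})$. By (12) and (27),

$$\mathsf E\|s(z(u))-s(q_{\alpha n+u})\|_{z(u)}\le C(1+u)\sqrt\alpha\,e^{\rho u/2}.$$

Lemma 2 now bounds $\mathsf E\,d(z(T),\Phi_T(p^{(n)}))$ by the right side of (26). By (25) and (27), the same bound holds for $\mathsf E\|\Psi(z(T))-\Psi(q_{\alpha n+T})\|$. The triangle inequality and (25) finish the proof. ■

**Theorem 1.** Let $\lambda\ge2$ and $\mathcal E(k)=(1+\alpha k)^2\sqrt\alpha\,e^{\rho\alpha k/2}$. For all $l$, $f$, $p$, $\alpha\in(0,1)$, and $k\ge0$,

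$$\mathsf E\max_{t\le k}\|\tau^t(p)-\mathcal G^t(p)-M_t\|\le C\mathcal E(k). \tag{28}$$

Moreover, for every $g:\Omega\to[0,1]$,

$$\mathsf E\big|g[\tau^k(p)]-g[\mathcal G^k(p)]\big|\le C\mathcal E(k). \tag{29}$$

The constant $C$ depends only on $\lambda$.

*Proof.* We first show that

$$\mathsf E\|\Psi(p^{(k)})-\Psi(\mathcal G^k(p))\|\le C\mathcal E(k). \tag{30}$$

Since $\Psi$ is bounded, we may assume that $\alpha\le1/(2\lambda)$.

Let $t_i=\max\{0,k-i\lceil1/\alpha\rceil\}$. The sequence $\Psi(\Phi_{\alpha(k-t_i)}(p^{(t_i)}))$ begins at $\Psi(p^{(k)})$ and ends at $\Psi(\Phi_{\alpha k}(p))$. By the Markov property, Lemma 6 bounds each consecutive difference, with $T=\alpha i\lceil1/\alpha\rceil\le\alpha k$. The exponential factors form a geometric sequence with ratio at least $e^{1/2}$. So the expected norms of the differences sum to at most $C\mathcal E(k)$.

To pass from $\Phi$ to $\mathcal G$, join consecutive iterates of $\mathcal G$ by segments $z=x+uB(x)$, $0\le u\le\alpha$. On such a segment, $v(z_m)/v(x_m)=1+O(\alpha)$ and $d(z,x)\le C\alpha$. The logit velocity is $c_m=s_m(x)v(x_m)/v(z_m)$. Lemma 3 gives $\|s(z)-c\|_z\le C\alpha$, and Lemma 2 gives

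$$d(\mathcal G^k(p),\Phi_{\alpha k}(p))\le C\alpha e^{\rho\alpha k/2}.$$

Together with (25), this proves (30), and hence (29).

Finally,

$$\tau^t(p)-\mathcal G^t(p)-M_t=\alpha\sum_{j<t}\big(B(p^{(j)})-B(\mathcal G^j(p))\big).$$

Inequality (28) follows from (30) with $\Psi=B$, because $\alpha\sum_{j<k}\mathcal E(j)\le C\mathcal E(k)$. ■

For fixed $\eta>0$ and $k\le(1-\eta)T_\rho$, the error $\mathcal E(k)$ tends to zero with $\alpha$. At each of these times, the dynamical system predicts the probability of sampling any prescribed set of individuals. This holds however large $l$ is, even when the two probability vectors are already far apart.

## 6. Examples that determine the horizon

The first example starts near an unstable fixed point of a linear, injective function.

**Lemma 7.** As $\alpha\to0$, we have $H(\alpha,l)\le(1+o(1))T_{\lambda-1}$, uniformly in $l\ge1$.

*Proof.* Take $f(y)=-\sum_m2^{-m}y_m$ and $p_1=\gamma\alpha/(2\lambda)$. The probability that no sample ever has first bit 1 is at least

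$$1-\lambda\sum_{t\ge0}p_1(1-\alpha)^t=1-\gamma/2.$$

On this event, $p_1^{(t)}\le\alpha$ for all $t$.

Every string with first bit 1 is better than every string with first bit 0. So the first component $x_t$ of $\mathcal G^t(p)$ satisfies

$$x_{t+1}=x_t+\alpha(1-x_t)\big(1-(1-x_t)^{\lambda-1}\big).$$

Given $\eta\in(0,1)$, choose $x_*\in(0,1/2)$ so that the increment is at least $\alpha(1-\eta)(\lambda-1)x_t$ whenever $x_t\le x_*$. The sequence reaches $x_*$ within $(1+o(1))T_{\lambda-1}/(1-\eta)$ steps. After $O(1/\alpha)$ further steps it exceeds $(1+\epsilon)/2$. At that time, for small $\alpha$, the probability in (3) is at most $\gamma/2$. Since $\eta$ is arbitrary, the lemma follows. ■

Taking $g(y)=y_1$ in this example also shows that $\rho$ in (29) cannot be replaced by any number below $\lambda-1$.

The second example requires the size of the martingale (2). Let $\mathbf c=(1/2,\dots,1/2)$.

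**Lemma 8.** Let $\alpha^2l\to0$ and $k\le3\min\{T_1,T_*\}$. Then

$$\max_{t\le k}\|M_t\|^2\le\alpha^2lk/4+o(1).$$

If $p=\mathbf c$, then $\|M_k\|^2=\alpha^2lk/4+o(1)$. The error terms tend to zero in probability, uniformly in $f$ and $p$.

*Proof.* Let $\Delta M_j=M_{j+1}-M_j$ and

$$V_j=\mathsf E[\|\Delta M_j\|^2\mid\mathcal F_j]=\alpha^2\Big(\frac l4-\|p^{(j)}+B(p^{(j)})-\mathbf c\|^2\Big).$$

In particular, $\mathsf E\|M_j\|^2\le3$ for $j\le k$.

The martingale $\|M_t\|^2-\sum_{j<t}V_j$ has increments $2\langle M_j,\Delta M_j\rangle+\|\Delta M_j\|^2-V_j$. Since $W_p\le\lambda$, the conditional variance of the inner product is at most $\lambda\alpha^2\|M_j\|^2/4$. Also $\|\Delta M_j\|^2\le\alpha^2l$. By Doob's inequality, the second moment of the maximum absolute value of this martingale up to time $k$ is at most

$$Ck(\alpha^2+\alpha^4l^2)\le C\big(\alpha\ln(1/\alpha)+\alpha^2l\big)\to0.$$

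This proves the first assertion.

If $p=\mathbf c$, then $\|p^{(j)}-\mathbf c\|\le C\alpha j+\|M_j\|$. Hence $\sum_{j<k}V_j$ falls short of $\alpha^2lk/4$ by at most $C\alpha^2k(1+\alpha k)^2$ in expectation. This also tends to zero. ■

**Theorem 2.** Fix $\lambda\ge2$ and $\epsilon,\gamma\in(0,1)$. Let $\alpha\to0$, with any $l=l(\alpha)\ge1$ such that $\alpha^2l\to0$. Then

$$(1-o(1))\min\{T_\rho,T_*\}\le H(\alpha,l)\le(1+o(1))\min\{T_{\lambda-1},T_*\}. \tag{31}$$

The two minima differ by a factor of at most three. For $\lambda\ge100$ they coincide, and

$$H(\alpha,l)=(1+o(1))\min\left\{\frac{\ln(1/\alpha)}{(\lambda-1)\alpha},\ \frac{4\epsilon^2}{\alpha^2l}\right\}. \tag{32}$$

Equation (32) also holds if only injective functions are allowed in Definition 1.

*Proof.* Fix $\eta\in(0,1/2)$. For the lower bound, take $k=\lfloor(1-\eta)\min\{T_\rho,T_*\}\rfloor$. Then

$$\mathcal E(k)\le(1+\ln(1/\alpha))^2\alpha^{\eta/2}\to0.$$

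By (28) and Lemma 8,

$$\max_{t\le k}\|\tau^t(p)-\mathcal G^t(p)\|\le\epsilon\sqrt{1-\eta}+o(1)$$

in probability, uniformly in $f$ and $p$. Thus (3) holds for small $\alpha$.

For the upper bound, Lemma 7 leaves only the case $T_*\le T_{\lambda-1}$. Take $f$ constant, $p=\mathbf c$, and $k=\lceil(1+\eta)T_*\rceil$. Then $B=0$, so $\tau^k(p)-\mathcal G^k(p)=M_k$. By Lemma 8, its norm tends in probability to $\epsilon\sqrt{1+\eta}$, and (3) fails. Since $\eta$ is arbitrary, (31) follows. The factor of three comes from $\rho\le3(\lambda-1)$.

Finally, let $\lambda\ge100$. If $T_*\le(1-2\eta)T_{\lambda-1}$, then $\mathcal E(k)\to0$ for the last choice of $k$. By (28), any injective function can then replace the constant one. Otherwise the injective example of Lemma 7 gives the upper bound within a factor $(1+o(1))/(1-2\eta)$. ■

Some restriction on $\lambda$ is necessary in (32). For small samples, a saddle at the center separates the orbits sooner than the corner used in Lemma 7.

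**Theorem 3.** Let $\lambda\in\{2,3\}$ and

$$\omega=7-\frac12\Big(\frac{70}{256}\Big)^\lambda-\frac32\Big(\frac{182}{256}\Big)^\lambda-\frac52\Big(\frac{238}{256}\Big)^\lambda-\frac72\Big(\frac{254}{256}\Big)^\lambda.$$

For each $\gamma\in(0,1)$ there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $l\ge8$,

$$H(\alpha,l)\le(1+o(1))T_{2\omega}\qquad(\alpha\to0).$$

Here $\omega\approx0.598$ for $\lambda=2$ and $\omega\approx1.023$ for $\lambda=3$, so $2\omega>\lambda-1$ in both cases.

*Proof.* Take $f(y)=-|\sum_{m\le8}(2y_m-1)|$ and $p=\mathbf c$. The other bits do not affect the first eight, so we may take $l=8$.

The level sets of $f$ are invariant under complementation. Hence $B(\mathbf c)=0$ and $\nabla F_x(\mathbf c)=0$, and the deterministic orbit stays at $\mathbf c$. The Jacobian $J$ of $B$ at $\mathbf c$ has zero diagonal and equal off-diagonal entries $\mathsf E_{\mathbf c}[W_{\mathbf c}\chi_m\chi_r]$.

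Let $e=(1,\dots,1)/\sqrt8$ and $S=\sum_me_m\chi_m$. The eigenvalue of $J$ on $e$ is $\mathsf E\max_{i\le\lambda}S_i^2-1$, where the $S_i$ are independent copies of $S$. The variable $S^2$ takes the values $0,\frac12,2,\frac92,8$ with probabilities $(70,112,56,16,2)/256$. So this eigenvalue is $\omega$, and the others are $-\omega/7$.

Put $a=1+\alpha\omega$, $\eta_t=\sqrt\alpha\,a^t$, and $x_t=p^{(t)}-\mathbf c$. Define

$$\tilde x_t=\sum_{j<t}(I+\alpha J)^{t-1-j}\Delta M_j,\qquad N_t=\alpha^{-1/2}\sum_{j<t}a^{-j-1}\Delta M_j.$$

Then $\langle e,\tilde x_t\rangle=\eta_t\langle e,N_t\rangle$. Summation by parts gives $\|\tilde x_t\|\le3\eta_t\sup_j\|N_j\|$, and Doob's inequality gives $\mathsf E\sup_j\|N_j\|^2\le C$.

The increments of $N_t$ are $O(\sqrt\alpha)$. For each fixed $u$, inequality (28) and Lemma 8 give $\max_{j\le u/\alpha}\|x_j\|\to0$ in probability. The weights $a^{-j}$ decay geometrically. So, whenever $\alpha t\to\infty$, the sum of the conditional variances of the increments of $\langle e,N_t\rangle$ converges in probability to

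$$\operatorname{Var}(\langle e,Y\rangle\mid\mathbf c)/(2\omega)>0.$$

Uniformly vanishing increments and convergence of this sum are the hypotheses of the martingale central limit theorem [14]. Thus $\langle e,N_t\rangle$ has a nondegenerate normal limit.

We can therefore choose $A,\nu>0$, depending only on $\lambda$ and $\gamma$, such that for any such $t=t(\alpha)$ and all small $\alpha$, the event

$$3\sup_j\|N_j\|\le A,\qquad|\langle e,N_t\rangle|\ge\nu \tag{33}$$

has probability at least $1-\gamma/2$.

Let $t$ be the first index with $\eta_t\ge\eta$, where $\eta>0$ is a small constant. Then $t=(1+o(1))T_{2\omega}$ and $\eta_t\le2\eta$. Suppose that (33) holds. We have $\|B(\mathbf c+x)-Jx\|\le C\|x\|^2$. If $\|x_i\|\le2A\eta_i$ for all $i<j$, it follows that

$$\|x_j-\tilde x_j\|\le C\alpha\sum_{i<j}a^{j-1-i}A^2\eta_i^2\le CA^2\eta_j^2.$$

Choose $\eta$ so that the last expression is at most $\min\{A,\nu/2\}\eta_j$ for $j\le t$. The induction then continues up to $t$ and gives $\|x_t\|\ge\nu\eta/2$. Taking $\epsilon_0=\nu\eta/2$ completes the proof. ■

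## 7. Conclusions and future work

We have determined how far Theorem 1 of [2] can be extended when one individual is selected and $\alpha^2l\to0$. The order of the worst-case horizon is now known for every fixed $\lambda\ge2$, and its leading constant for $\lambda\ge100$. The dimension enters only through the direct accumulation of sampling errors.

The threshold 100 comes from the estimates in Lemma 1. We do not know whether (32) holds for $4\le\lambda<100$, nor the exact constants for $\lambda=2,3$.

The initial vector in Lemma 7 depends on $\alpha$. If the algorithm always starts at the center, the lower bound in (31) still applies, but the exact horizon remains open. It would also be useful to treat the selection of several individuals, where the sign argument in Lemma 2 is no longer available.
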